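# Dimension-Free Minimax Regret for Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual batched bandit (CBB), an agent with $M$ actions runs a fixed policy for $B$ steps before it sees any reward. For linear rewards in dimension $d$ and horizon $T$, Zhang et al. (2023) use reward imputation and sketching to bound the regret against the best fixed action by $\widetilde O(\sqrt{MdT}+\sqrt M\,dB)$. We determine how far this bound can be improved. The minimax regret is
$$\Theta\big(\sqrt{MT}+B\log M\big),$$
with universal constants, whenever $T\ge M$ and both $d$ and the number of episodes are at least $(\log_2M)^2$. The term $B\log M$ is unavoidable even if the exact rewards of all non-executed actions are revealed. The upper bound comes from imputed rewards that are trained to track a look-ahead policy, instead of to predict rewards. Against any class of $K$ policies, the same approach has regret $O(\sqrt{M\log K}\,(\sqrt T+B))$, and its batch term is again optimal. We also treat nonlinear rewards.

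## 1 Introduction

Streaming decision systems update their policies periodically. CBB models this by dividing $T=NB$ steps into $N$ episodes and releasing the rewards of the executed actions at the end of each episode. The agent thus lacks two kinds of information: it never sees the rewards of non-executed actions, and it has not yet seen any reward of the current episode.

Zhang et al. (2023) address the first gap. Their algorithm SPUIR fills in unobserved rewards by sketched ridge regression. For arbitrary contexts, their Theorem 4 states a regret of $\widetilde O(\sqrt{MdT}+\sqrt M\,dB)$ against the best fixed action, plus a sketching error. Alternatively, one can ignore the linear model and run an adversarial bandit algorithm for delayed feedback. This removes $d$, but costs $O(\sqrt{MT}+\sqrt{BT\log M})$ (Zimmert and Seldin, 2020). So the known guarantees multiply $\sqrt T$ by either $\sqrt d$ or $\sqrt B$.

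We show that neither factor is needed. For example, when $M=2$ and $d=B=\sqrt T$, the two bounds above are of order $T$ and $T^{3/4}$, whereas the minimax regret is of order $\sqrt T$. Our contributions are the following.

(1) We prove a lower bound of $\Omega(\sqrt{MT}+B\log M)$. Its second term holds even under noiseless full information.

(2) We match it up to a universal constant with an algorithm that uses $O(Md)$ memory and one weighted sum of rewards per action and episode.

(3) We extend both bounds to finite policy classes. Batches of size up to $\sqrt T$ then cost only a constant factor in the upper bound, in every dimension.

(4) For nonlinear rewards, we bound the cost of batching by an entropy sum at sample size $N$. This is sharp for Lipschitz rewards in dimension $d\ge3$.

**Related Work.** Han et al. (2020) study batched linear contextual bandits with a shared parameter. Against the best action for each context, they prove an upper bound $\widetilde O(\sqrt{dT}+dB)$ and a lower bound $\Omega(\sqrt{dT}+B\sqrt{\min\{d,N\}})$.

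Without a reward model, a cost of order $\sqrt{BT}$ is unavoidable (Cesa-Bianchi et al., 2016; see Qiao and Wu, 2026, for unequal batches). For $K$ policies and adversarial contexts, the bound of Levy et al. (2025) gives $O(\sqrt{(M+B)T\log K})$. Dudík et al. (2011) obtain $\widetilde O(\sqrt{M\log K}(\sqrt T+B))$, but only for i.i.d. data. We obtain this last rate for adversarial contexts, given linear rewards of any dimension.

Our algorithms build on optimistic mirror descent (Rakhlin and Sridharan, 2013). Learning its hints with a second online algorithm appears there and in Cutkosky (2019). The closest method is that of Flaspohler et al. (2021), who learn hints for delayed losses under full information, with an overhead that grows with the horizon. Here the feedback is partial, and the overhead does not grow with the horizon.

## 2 Problem Formulation and Analysis

We write $[M]=\{1,\dots,M\}$ with $M\ge2$, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. Episode $n$ consists of the steps $\mathcal E_n=\{(n-1)B+1,\dots,nB\}$.

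**Protocol 1 (CBB).** For $n=1,\dots,N$:

1. The agent fixes a map $P_n$ from contexts to distributions on $[M]$.
2. At each $t\in\mathcal E_n$, a context $s_t$ arrives and an action $A_t\sim p_t:=P_n(s_t)$ is executed.
3. The rewards $R_t\in[-1,1]$, $t\in\mathcal E_n$, are revealed.

Given $s_t$, $A_t$ and all earlier contexts, actions and rewards, $R_t$ has mean $\mu_t(A_t)$. Until the nonlinear extension in Section 5, we assume
$$\mu_t(a)=\langle\theta_a^*,s_t\rangle,\qquad \theta_a^*,s_t\in\mathbb R^d,\qquad\|\theta_a^*\|\le1,\quad\|s_t\|\le1.$$
We use the regret defined in Section 4 of Zhang et al. (2023):
$$\mathrm{Reg}=\max_{a\in[M]}\sum_{t=1}^T\big[\mu_t(a)-\mu_t(A_t)\big].$$
The *minimax regret* is the infimum over agents of the supremum of $\mathbb E\,\mathrm{Reg}$ over parameters, reward laws and fixed context sequences. Their protocol also supplies an initial data buffer. Our algorithms do not need it, and our lower bounds are unaffected if its contexts are set to zero.

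In *full-information CBB* (FI-CBB), the rewards of all actions are revealed after each episode. Our first result separates the cost of partial feedback from the cost of batching. Lower bounds are proved in Appendix A.

**Theorem 1 (Lower Bounds).** *For every agent, the following hold.*

*(a) If $T\ge M$, some CBB instance has $\mathbb E\,\mathrm{Reg}\ge\sqrt{MT}/23$.*

*(b) Even in FI-CBB with noiseless rewards, some instance has*
$$\mathbb E\,\mathrm{Reg}\ge\frac B5\min\big\{\lfloor\log_2M\rfloor,\sqrt d,\sqrt N\big\}.$$

Part (a) is the classical bound of Auer et al. (2002). For part (b), the usual construction with independent random signs gives only $B\sqrt{\log M}$ under the norm constraint. We instead let each action earn a small reward until a random time, at which it takes one large loss.

**Remark 1 (Randomization Is Necessary).** Within an episode, SPUIR uses a deterministic map from contexts to actions. Let $s_t\equiv e_1$, and give reward $1$ to one uniformly random action and $0$ to the others. Any such agent tries one action per episode, so its expected regret is at least
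$$B\sum_{n\le\min\{M,N\}}(1-n/M)\ge B\min\{M,N\}/4.$$
Hence no tuning of SPUIR attains the rate $\sqrt{MT}+B\log M$.

## 3 Reward Imputation for Policy Tracking

**Formulation of Reward Imputation.** Let $\Pi$ be a finite class of maps from contexts to actions. For $\mathrm{Reg}$, it consists of the $M$ constant maps. The agent maintains a distribution $w_n$ on $\Pi$ and an imputed reward function $\hat f_n$. For $t\in\mathcal E_n$, define
$$q_t=\text{law of }\pi(s_t)\text{ under }w_n,\qquad u_t=\text{law of }\pi(s_t)\text{ under }w_{n+1},\qquad m_t=\hat f_n(s_t,\cdot).$$
The *look-ahead distribution* $u_t$ cannot be played, because it depends on the rewards of the current episode. It is known once that episode ends. For every $\pi\in\Pi$,
$$\sum_t\big[\mu_t(\pi(s_t))-\langle p_t,\mu_t\rangle\big]
=\underbrace{\sum_t\big[\mu_t(\pi(s_t))-\langle u_t,\mu_t\rangle\big]}_{\mathrm I:\ \text{look-ahead term}}
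+\underbrace{\sum_t\langle u_t-p_t,m_t\rangle}_{\mathrm{II}:\ \text{decision term}}
+\underbrace{\sum_t\langle u_t-p_t,\mu_t-m_t\rangle}_{\mathrm{III}:\ \text{imputation term}}.\tag{1}$$
With linear imputed rewards $\hat f_n(s,a)=\langle\theta_{n,a},s\rangle$,
$$\mathrm{III}=\sum_a\sum_n\langle\theta_a^*-\theta_{n,a},z_{n,a}\rangle,\qquad z_{n,a}=\sum_{t\in\mathcal E_n}\big(u_t(a)-p_t(a)\big)s_t.\tag{2}$$
This is the regret of an online linear optimization problem whose gradients $z_{n,a}$ the agent observes exactly. Gradient ascent controls it without any dependence on $d$. The imputed rewards need not be accurate, and we never estimate $\theta_a^*$.

**Updated Policy using Imputed Rewards.** We use a hybrid regularizer of the form introduced by Zimmert and Seldin (2020):
$$\psi(w)=\sum_a\varphi(w(a)),\qquad\varphi(x)=-4\sqrt{Tx}+6Bx\log x.$$
Let $D$ be its Bregman divergence, and let $\log_+x=\max\{\log x,0\}$.

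**Algorithm 1: Tracking with Imputed Rewards (TIR).** Start with $w_1=\bar w_1=(1/M,\dots,1/M)$ and $\theta_{1,a}=0$. In episode $n$:

1. Play $p_t(a)\propto w_n(a)\exp(\langle\theta_{n,a},s_t\rangle/3)$.
2. Form $\hat Y_n(a)=\sum_{t\in\mathcal E_n:A_t=a}(1-R_t)/p_t(a)$.
3. Minimizing over the probability simplex, set
$$w_{n+1}=\arg\min_w\Big\{\langle w,\hat Y_n\rangle+D(w,w_n)+3B\sum_a\int_0^{w(a)}\log_+\frac{x}{\bar w_n(a)}\,dx\Big\}.$$
Then set $\bar w_{n+1}(a)=\max\{\bar w_n(a),w_{n+1}(a)\}$.
4. Compute $z_{n,a}$ from (2) with $u_t=w_{n+1}$, and let $Q_{n,a}=\sum_{i\le n}\|z_{i,a}\|^2$. Let $\theta_{n+1,a}$ be the projection of $\theta_{n,a}+\sqrt{2/Q_{n,a}}\,z_{n,a}$ onto the unit ball. Make no change if $Q_{n,a}=0$.

**Efficient Implementation.** Since $z_{n,a}=w_{n+1}(a)\sum_ts_t-\sum_tp_t(a)s_t$, running sums suffice. TIR needs $O(Md)$ memory, $O(Md)$ operations per step, and one separable convex problem in $M$ variables per episode. The rewards of action $a$ enter only through $\sum_{t:A_t=a}R_t/p_t(a)$, which is a propensity-weighted sketch with one row.

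## 4 Theoretical Analysis

The next theorem is proved in Appendix B.

**Theorem 2 (Regret Bound of TIR).** *For all $M,d,B,N$ and every action $a$, even if each context depends on the whole past,*
$$\mathbb E\sum_{t=1}^T\big[\mu_t(a)-\mu_t(A_t)\big]\le28\sqrt{MT}+9B\log M+3B.$$

For a fixed context sequence the best action is not random, so this bounds $\mathbb E\,\mathrm{Reg}$. Combining it with Theorem 1 gives our main result.

**Corollary 1 (Minimax Regret).** *If $T\ge M$ and $\min\{d,N\}\ge(\log_2M)^2$, the minimax regret of CBB lies between*
$$\tfrac1{46}\big(\sqrt{MT}+B\log M\big)\qquad\text{and}\qquad28\big(\sqrt{MT}+B\log M\big).$$

**Remark 2 (Critical Batch Size).** In this range, the fully online rate $\sqrt{MT}$ is attainable if and only if $B=O(\sqrt{MT}/\log M)$. The batch size recommended by Zhang et al. (2023) is of order $\sqrt{T/d}$. Above our threshold, CBB and noiseless FI-CBB have the same minimax regret up to a constant. There, even perfect imputation of past non-executed rewards would gain only a constant factor.

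**Remark 3 (Origin of $\log M$).** The imputation term costs about $B\sum_a\max_nw_n(a)$, which could be as large as $BM$. If $(w_n)$ were a martingale, Doob's maximal inequality would bound the expectation of this sum by $1+\log M$. The integral in Step 3 has the same effect on every path, by charging an action whenever its weight sets a record. The calculation resembles the pathwise Doob inequalities of Acciaio et al. (2013). Using record weights to create negative regret terms also appears in Agarwal et al. (2017).

## 5 Extensions of Our Approach

We consider two further questions. The upper bounds are proved in Appendix C.

**RQ1 (Policy Classes):** *Does the cost of batching stay additive and dimension-free when the comparator depends on the context?*

**RQ2 (Nonlinear Rewards):** *What is that cost for a general reward class?*

**Application to Policy Classes.** Let $|\Pi|=K$ and
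$$\mathrm{Reg}_\Pi=\max_{\pi\in\Pi}\sum_t[\mu_t(\pi(s_t))-\mu_t(A_t)].$$
Put $G_n=\sum_{t\in\mathcal E_n}\|u_t-p_t\|_1$. We say that a rule for choosing $\hat f_n$ has *radius $W$ and error $\varepsilon$* if, given any $\beta>0$, it guarantees on every path that
$$\mathrm{III}\le\frac{W^2}{2\beta}+\frac\beta2\sum_nG_n^2+\varepsilon\sum_nG_n.\tag{3}$$
For linear rewards, take $\theta_{1,a}=0$ and $\theta_{n+1,a}=\theta_{n,a}+\beta z_{n,a}$. Telescoping $\|\theta_{n,a}-\theta_a^*\|^2$ in (2) and using $\sum_a\|z_{n,a}\|\le G_n$ gives (3) with $W=\sqrt M$ and $\varepsilon=0$.

**Algorithm 2: TIR-$\Pi$.** Fix $\eta>0$, let $w_1$ be uniform, and run the imputation rule with $\beta=1/(4\eta B^2)$. In episode $n$:

1. Let $\mathcal A_t=\{\pi(s_t):\pi\in\Pi\}$. Play the distribution $p_t$ on $\mathcal A_t$ that maximizes
$$\langle p,m_t\rangle-\frac{\mathrm{KL}(p\|q_t)}{2\eta B}+8\eta\sum_{a\in\mathcal A_t}\log p(a).$$
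2. Set $\hat y_t(a)=\mathbf 1\{A_t=a\}(1-R_t)/(p_t(a)+2\eta)$ and
$$w_{n+1}(\pi)\propto w_n(\pi)\exp\Big(-\eta\sum_{t\in\mathcal E_n}\hat y_t(\pi(s_t))\Big).$$

The map $s_t\mapsto p_t$ is fixed during the episode, as Protocol 1 requires. The weights are those of Exp4 (Auer et al., 2002) with implicit exploration (Neu, 2015). The logarithmic barrier is used as in Foster et al. (2020).

**Theorem 3 (Regret Bound of TIR-$\Pi$).** *Assume (3), and let $V=MT+B^2(W^2+N\varepsilon^2)$. For every $\eta>0$ and $\delta\in(0,1)$, even with adaptively chosen contexts, with probability at least $1-\delta$,*
$$\mathrm{Reg}_\Pi\le\frac{3\log(3K/\delta)}\eta+9\eta V.$$
*Choosing $\eta=\sqrt{\log(3K/\delta)/(3V)}$ gives $\mathrm{Reg}_\Pi\le11\sqrt{V\log(3K/\delta)}$. For linear rewards, this is*
$$\mathrm{Reg}_\Pi\le11\sqrt{M(T+B^2)\log(3K/\delta)}.$$

Tuning $\eta$ for $\delta=1/3$ and integrating the tail gives $\mathbb E\,\mathrm{Reg}_\Pi\le11\sqrt{V\log(9K)}$. Taking the $M$ constant policies gives a dimension-free high-probability bound on $\mathrm{Reg}$.

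**Theorem 4 (Lower Bound for Policy Classes).** *Let $K\ge M$, $k=\lfloor\log_MK\rfloor$ and $L=\lfloor\log_2K\rfloor$. Suppose that $\min\{d,N\}\ge M+L$ and $T\ge Mk^2$. There is a class of at most $K$ policies such that every agent has, on some linear instance,*
$$\mathbb E\,\mathrm{Reg}_\Pi\ge\max\Big\{\tfrac1{23}\sqrt{kMT},\ \tfrac15B\sqrt{ML}\Big\}.$$

Thus the batch term $B\sqrt{M\log K}$ is optimal up to a universal constant. The other term is optimal up to a factor $O(\sqrt{\log M})$.

**Remark 4 (Best Action for Each Context).** Let $\Pi$ consist of the greedy policies whose parameters lie in a $1/T$-net of the unit ball. Then $K\le(3T)^{Md}$, and some member loses at most $2/T$ per step against the best action for each context. For bounded $M$, Theorem 3 therefore gives regret $O(\sqrt{d\log(3T)}\,(\sqrt T+B))$ against this stronger benchmark. The batch term is $\widetilde O(\sqrt d\,B)$ in place of $\widetilde O(dB)$.

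**Application to Nonlinear Rewards.** Now let $\mu_t(a)=f^*(s_t,a)$, where $f^*$ lies in a known class $\mathcal F$ of $[-1,1]$-valued functions. Let $\mathcal N_j$ be the size of a smallest $2^{-j}$-net of $\mathcal F$ in the supremum norm.

**Theorem 5 (General Reward Classes).** *With a suitable imputation rule, TIR-$\Pi$ satisfies*
$$\mathbb E\,\mathrm{Reg}_\Pi\le11\sqrt{\log(9K)}\,\Big(\sqrt{MT}+B\Big[2^{-J}\sqrt N+6\sum_{j=1}^J2^{-j}\sqrt{\log\mathcal N_j}\Big]\Big)$$
*for any chosen integer $J\ge0$. For two actions, $1$-Lipschitz rewards on $([0,1]^d,\|\cdot\|_\infty)$, fixed $d\ge3$ and $T\ge2$, the minimax regret against the best fixed action is*
$$\Theta_d\big(\sqrt T+BN^{1/2-1/d}\big).$$

The complexity of $\mathcal F$ multiplies only $B$, never $\sqrt T$. The choice $J=0$ recovers the model-free rate $\sqrt{(M+B)T\log K}$.

## 6 Conclusion

Under the conditions of Corollary 1, the regret of CBB can be reduced to $\sqrt{MT}+B\log M$ and no further. Imputation cannot remove the first term, which is the price of partial feedback. It does make the price of batching additive and independent of the dimension. We leave open the exact rate when $\min\{d,N\}\ll\log^2M$, and a version of TIR-$\Pi$ that does not enumerate $\Pi$.

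## Appendix A: Proofs of the Lower Bounds

In each construction the contexts are fixed and the parameters are random. It suffices to bound the regret averaged over the parameters. Unused steps have context $0$, and unspecified coordinates are $0$.

### A.1 The bandit term

We include the argument of Auer et al. (2002), in a form that respects the norm constraint. Theorem 1(a) is the case $k=1$.

**Lemma 1.** *If $1\le k\le d$ and $T\ge Mk^2$, there is a class of $M^k$ policies against which every agent has $\mathbb E\,\mathrm{Reg}_\Pi\ge\sqrt{kMT}/23$ on some instance. For $k=1$, the policies can be taken constant.*

*Proof.* Let $\tau=\lfloor T/k\rfloor\ge Mk$ and $\Delta=\frac14\sqrt{M/\tau}$. Present each of $e_1,\dots,e_k$ for $\tau$ steps, and let $\Pi$ realize all assignments of actions to these contexts. Draw $a_1,\dots,a_k$ independently and uniformly from $[M]$, and set $\theta_a^*(j)=\Delta\mathbf 1\{a=a_j\}$. Then $\|\theta_a^*\|\le\Delta\sqrt k\le1/4$. Rewards take the values $\pm1$.

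Fix $j$ and condition on $(a_i)_{i\ne j}$. Let $\mathbb P_a$ be the law of the interaction when $a_j=a$, and let $\mathbb P_0$ be its law when coordinate $j$ of every parameter is zero. Let $\tau_a$ count the plays of $a$ at context $e_j$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-\Delta^2)\,\mathbb E_0\tau_a\le\Delta^2\,\mathbb E_0\tau_a.$$
Pinsker's and Jensen's inequalities give
$$\frac1M\sum_a\mathbb E_a\tau_a\le\frac\tau M+\tau\Delta\sqrt{\frac\tau{2M}}\le\frac{3\tau}4.$$
Summing over $j$, the average regret is at least $k\Delta\tau/4=k\sqrt{M\tau}/16$. The claim follows from $\tau\ge T/(2k)$. ∎

### A.2 Proof of Theorem 1(b)

Let $\ell=\min\{\lfloor\log_2M\rfloor^2,d,N\}$ and $\rho=1/(2\sqrt\ell)$. Episode $n\le\ell$ has the constant context $e_n$. Draw independent times $\zeta_a$ with $\Pr(\zeta_a=n)=\rho(1-\rho)^{n-1}$ for $n\ge1$, and set
$$\theta_a^*(n)=\tfrac45\big(\rho\,\mathbf 1\{\zeta_a\ge n\}-\mathbf 1\{\zeta_a=n\}\big),\qquad n\le\ell.$$
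Then $\|\theta_a^*\|^2\le\frac{16}{25}(\ell\rho^2+1)=\frac45$.

Before episode $n$, the feedback reveals at most the first $n-1$ coordinates of all the parameters. Given these coordinates, every $\theta_a^*(n)$ has mean zero. So the agent's expected total reward is zero.

Action $a$ earns $BX_a$, where $X_a=\sum_n\theta_a^*(n)$ has mean zero. If $\zeta_a>\ell$, then $X_a=\frac45\rho\ell=\frac25\sqrt\ell$. Since $1-\rho\ge4^{-\rho}$ for $0\le\rho\le1/2$,
$$\Pr(\zeta_a>\ell)\ge2^{-\sqrt\ell}\ge1/M.$$
Let $F$ be the event that $\zeta_a>\ell$ for some $a\ge2$. Then $\Pr(F)\ge1-(1-1/M)^{M-1}\ge1/2$, and $F$ is independent of $X_1$. Hence
$$\mathbb E\max_aX_a\ge\tfrac25\sqrt\ell\,\Pr(F)+\mathbb E[X_1\mathbf 1_{F^c}]\ge\sqrt\ell/5.$$
Multiplying by $B$ completes the proof. ∎

### A.3 Proof of Theorem 4

Lemma 1 gives the first term. For the second, form $M'=\lfloor M/2\rfloor\ge M/3$ disjoint pairs of actions. Let $h=\lceil M'/L\rceil$ and $\ell=hL$, so that $M'\le\ell\le M'+L\le\min\{d,N\}$.

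Episode $n\le\ell$ has context $e_n$ and is assigned a pair in cyclic order. Its two actions have noiseless rewards $\alpha\sigma_n$ and $-\alpha\sigma_n$, where $\alpha=\sqrt{M'/(2\ell)}$ and the $\sigma_n$ are independent uniform signs. All other actions have reward zero. Each pair is used at most $2\ell/M'$ times, so $\|\theta_a^*\|\le1$. The agent's expected reward is zero.

Split these episodes into $L$ blocks of length $h$. A policy chooses, for each block, whether to play the first or the second action of the assigned pairs. This defines $2^L\le K$ policies. For $Z=\sigma_1+\dots+\sigma_h$, Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{h/3}.\tag{4}$$
The best policy therefore earns, in expectation, at least
$$B\alpha L\sqrt{h/3}=B\sqrt{M'L/6}\ge B\sqrt{ML}/5.$$
Take whichever of the two classes gives the larger bound. ∎

## Appendix B: Proof of Theorem 2

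Fix an action $a^*$ and apply (1), where $u_t=w_{n+1}$ for $t\in\mathcal E_n$. Write
$$S=\sum_a\bar w_{N+1}(a),\qquad C=\sum_n\mathrm{KL}(w_{n+1}\|w_n),\qquad H=\sum_t\mathrm{KL}(u_t\|p_t).$$
We prove the three bounds
$$\mathbb E\,\mathrm I\le28\sqrt{MT}+9B\log M-3B\,\mathbb E[S-1]-3B\,\mathbb EC,\tag{5}$$
$$\mathrm{II}\le3BC-3H,\tag{6}$$
$$\mathrm{III}\le3BS+3H.\tag{7}$$
Their sum proves the theorem, because $\mathbb E\,\mu_t(A_t)=\mathbb E\langle p_t,\mu_t\rangle$.

Since $|m_t(a)|\le1$ and $e^{2/3}<2$, we have
$$w_n(a)/2\le p_t(a)\le2w_n(a)\qquad\text{for }t\in\mathcal E_n.\tag{8}$$

### B.1 The look-ahead term

Let $Y_n(a)=\sum_{t\in\mathcal E_n}(1-\mu_t(a))$ and $\xi_n=Y_n-\hat Y_n$. Each $\xi_n(a)$ is a sum of $B$ martingale differences. By (8), their conditional variances are at most $4/p_t(a)\le8/w_n(a)$. So, given the history before episode $n$,
$$\mathbb E\,\xi_n(a)=0,\qquad\mathbb E\,\xi_n(a)^2\le8B/w_n(a).\tag{9}$$
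Also $\xi_n(a)\le2B$, because $\hat Y_n(a)\ge0$. By (9),
$$\mathbb E\,\mathrm I=\mathbb E\sum_n\langle w_{n+1}-e_{a^*},\hat Y_n\rangle+\mathbb E\sum_n\langle w_{n+1}-w_n,\xi_n\rangle.\tag{10}$$

*The first sum.* The minimizer in Step 3 has positive coordinates, because $\varphi'(0+)=-\infty$. Put
$$h_n(a)=\log_+\frac{w_{n+1}(a)}{\bar w_n(a)}=\log\frac{\bar w_{n+1}(a)}{\bar w_n(a)}.$$
By first-order optimality, the vector $\hat Y_n+3Bh_n+\nabla\psi(w_{n+1})-\nabla\psi(w_n)$ has equal coordinates. The three-point identity then gives
$$\langle w_{n+1}-e_{a^*},\hat Y_n+3Bh_n\rangle=D(e_{a^*},w_n)-D(e_{a^*},w_{n+1})-D(w_{n+1},w_n).$$
We have $D(e_{a^*},w_1)\le4\sqrt{MT}+6B\log M$ and $\sum_nh_n(a^*)\le\log M$.

If $h_n(a)>0$, then $w_{n+1}(a)=\bar w_{n+1}(a)$. Since $x\log(x/y)\ge x-y$, in all cases
$$w_{n+1}(a)h_n(a)\ge\bar w_{n+1}(a)-\bar w_n(a).$$
Thus $\sum_n\langle w_{n+1},h_n\rangle\ge S-1$. Summing the three-point identity over $n$ yields
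$$\sum_n\langle w_{n+1}-e_{a^*},\hat Y_n\rangle\le4\sqrt{MT}+9B\log M-3B(S-1)-\sum_nD(w_{n+1},w_n).\tag{11}$$

*The second sum.* For scalars $w>0$ and $\xi\le2B$, consider the concave function
$$g(x)=(x-w)\xi-\tfrac12\big[\varphi(x)-\varphi(w)-\varphi'(w)(x-w)\big].$$
We have $g'(2w)\le2B-3B\log2<0$, so its maximum lies in $(0,2w]$. On that interval, $\varphi''\ge c:=\sqrt T(2w)^{-3/2}$. Therefore
$$\sup_{x>0}g(x)\le\sup_{v\in\mathbb R}\{v\xi-cv^2/4\}=\xi^2/c\le3\xi^2w^{3/2}/\sqrt T.$$
Apply this to each coordinate, and use (9) together with $\sum_a\sqrt{w_n(a)}\le\sqrt M$:
$$\mathbb E\big[\langle w_{n+1}-w_n,\xi_n\rangle-\tfrac12D(w_{n+1},w_n)\big]\le24B\sqrt{M/T}.\tag{12}$$
Summed over the $N$ episodes, the right side is $24\sqrt{MT}$. Finally, $D(w_{n+1},w_n)\ge6B\,\mathrm{KL}(w_{n+1}\|w_n)$. Substituting (11) and (12) into (10) proves (5).

### B.2 The decision term

For distributions $u,p,q$ with the same support,
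$$\langle u-p,\log(p/q)\rangle=\mathrm{KL}(u\|q)-\mathrm{KL}(u\|p)-\mathrm{KL}(p\|q).\tag{13}$$
By Step 1, the vector $m_t-3\log(p_t/w_n)$ has equal coordinates. Hence
$$\langle u_t-p_t,m_t\rangle\le3\,\mathrm{KL}(w_{n+1}\|w_n)-3\,\mathrm{KL}(u_t\|p_t).$$
Summing over $t$ proves (6).

### B.3 The imputation term

Fix $a$. Discard the initial episodes with $Q_{n,a}=0$, which contribute nothing, and let $\beta_n=\sqrt{2/Q_{n,a}}$. Projection does not increase the distance to $\theta_a^*$, so
$$\langle\theta_a^*-\theta_{n,a},z_{n,a}\rangle\le\frac{\|\theta_{n,a}-\theta_a^*\|^2-\|\theta_{n+1,a}-\theta_a^*\|^2}{2\beta_n}+\frac{\beta_n}2\|z_{n,a}\|^2.$$
The step sizes are nonincreasing, the ball has diameter $2$, and $\sum_n\|z_{n,a}\|^2/\sqrt{Q_{n,a}}\le2\sqrt{Q_{N,a}}$. So the sum over $n$ is at most $2/\beta_N+\sqrt{2Q_{N,a}}\le3\sqrt{Q_{N,a}}$.

Let $\kappa(x,y)=x\log(x/y)-x+y$ and $H_a=\sum_t\kappa(u_t(a),p_t(a))$, so that $\sum_aH_a=H$. Taylor's theorem gives $(x-y)^2\le2\max\{x,y\}\,\kappa(x,y)$. By (8), both $u_t(a)$ and $p_t(a)$ are at most $2\bar w_{N+1}(a)$. By Cauchy–Schwarz,
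$$Q_{N,a}\le B\sum_t\big(u_t(a)-p_t(a)\big)^2\le4B\,\bar w_{N+1}(a)\,H_a.$$
Consequently,
$$\mathrm{III}\le6\sum_a\sqrt{B\,\bar w_{N+1}(a)H_a}\le6\sqrt{BSH}\le3BS+3H.$$
This is (7). ∎

## Appendix C: Proofs for the Extensions

### C.1 Proof of Theorem 3

Let $y_t(a)=1-\mu_t(a)\in[0,2]$ and $\Lambda=\log(3K/\delta)$. Vectors at step $t$ are indexed by $\mathcal A_t$, on which $p_t$, $q_t$ and $u_t$ are positive. Let $\mathbb E_t$ denote expectation given the past and $s_t$. Write
$$C=\sum_n\mathrm{KL}(w_{n+1}\|w_n),\qquad U=\sum_t\langle u_t,1/p_t\rangle.$$

*Exponential moments.* Fix $a\in\mathcal A_t$, and put $v=\eta\mathbf 1\{A_t=a\}(1-R_t)/p_t(a)$. Since $1-R_t\le2$, we have $\eta\hat y_t(a)\le v/(1+v)\le\log(1+v)$. As $\mathbb E_tv=\eta y_t(a)$, this gives
$$\mathbb E_t\exp\big(\eta[\hat y_t(a)-y_t(a)]\big)\le1.\tag{14}$$
Moreover, $\mathbb E_t\hat y_t(a)\ge y_t(a)-4\eta/p_t(a)$ and $\mathbb E_t\hat y_t(a)^2\le4/p_t(a)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
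$$\mathbb E_t\exp\big(2\eta[y_t(a)-\hat y_t(a)-8\eta/p_t(a)]\big)\le1.\tag{15}$$
Define
$$X_n(\pi)=2\eta\sum_{t\in\mathcal E_n}(y_t-\hat y_t-8\eta/p_t)(\pi(s_t)),\qquad Z_n=\sum_\pi w_n(\pi)e^{X_n(\pi)}.$$
By (15), $Z_n$ has conditional mean at most $1$ at the start of episode $n$. Hence $\mathbb E\prod_nZ_n\le1$.

By Markov's inequality, each of the following fails with probability at most $\delta/3$. The first uses (14) and a union bound, and the third uses Hoeffding's lemma.
$$\max_\pi\sum_t(\hat y_t-y_t)(\pi(s_t))\le\frac\Lambda\eta,\qquad\sum_n\log Z_n\le\Lambda,\qquad\sum_t\big[\langle p_t,\mu_t\rangle-\mu_t(A_t)\big]\le\frac\Lambda{2\eta}+\eta T.\tag{16}$$
Assume that all three hold, and fix any $\pi\in\Pi$.

*The look-ahead term.* The exponential update gives the identity
$$\sum_{t\in\mathcal E_n}\big[\langle u_t,\hat y_t\rangle-\hat y_t(\pi(s_t))\big]=\frac1\eta\Big[\log\frac{w_{n+1}(\pi)}{w_n(\pi)}-\mathrm{KL}(w_{n+1}\|w_n)\Big].$$
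Its sum over $n$ is at most $(\Lambda-C)/\eta$. Next, Jensen's inequality gives $\langle w_{n+1},X_n\rangle\le\mathrm{KL}(w_{n+1}\|w_n)+\log Z_n$. Therefore
$$\sum_t\langle u_t,y_t-\hat y_t\rangle\le\frac{C+\Lambda}{2\eta}+8\eta U.$$
Adding these two bounds and the first inequality of (16),
$$\mathrm I\le\frac{5\Lambda}{2\eta}-\frac C{2\eta}+8\eta U.\tag{17}$$

*The decision term.* By first-order optimality, the vector $m_t+8\eta/p_t-\log(p_t/q_t)/(2\eta B)$ has equal coordinates. Taking its inner product with $u_t-p_t$ and using (13),
$$\langle u_t-p_t,m_t\rangle\le\frac{\mathrm{KL}(u_t\|q_t)-\mathrm{KL}(u_t\|p_t)}{2\eta B}-8\eta\langle u_t,1/p_t\rangle+8\eta M.$$
By data processing, $\mathrm{KL}(u_t\|q_t)\le\mathrm{KL}(w_{n+1}\|w_n)$. By Pinsker's inequality and Cauchy–Schwarz, $\sum_{t\in\mathcal E_n}\mathrm{KL}(u_t\|p_t)\ge G_n^2/(2B)$. Recalling that $\beta=1/(4\eta B^2)$, we get
$$\mathrm{II}\le\frac C{2\eta}-\beta\sum_nG_n^2-8\eta U+8\eta MT.\tag{18}$$

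*The imputation term.* By (3) and $\varepsilon G_n\le\beta G_n^2/2+\varepsilon^2/(2\beta)$,
$$\mathrm{III}\le2\eta B^2(W^2+N\varepsilon^2)+\beta\sum_nG_n^2.\tag{19}$$

Add (17), (18), (19) and the last inequality of (16). The terms in $C$, $U$ and $G_n$ cancel, leaving
$$\mathrm{Reg}_\Pi\le\frac{3\Lambda}\eta+\eta(8M+1)T+2\eta B^2(W^2+N\varepsilon^2)\le\frac{3\Lambda}\eta+9\eta V.\qquad∎$$

### C.2 Proof of Theorem 5

*The general bound.* The proof of Theorem 3 used the reward model only through (3) and $|\mu_t(a)|\le1$. We establish (3) by the classical chaining construction, assuming $\mathcal N_J<\infty$.

Let $\mathcal F_j$ be a smallest $2^{-j}$-net, with $\mathcal F_0=\{0\}$, and let $c_j=3\cdot2^{-j}$. Define
$$\mathcal G_j=\{f-f':f\in\mathcal F_j,\ f'\in\mathcal F_{j-1},\ \|f-f'\|_\infty\le c_j\}.$$
Then $|\mathcal G_j|\le\mathcal N_j^2$. Also, $f^*$ is within $2^{-J}$ of a sum $\sum_{j=1}^Jg_j^*$ with $g_j^*\in\mathcal G_j$.

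For each $j$, run exponential weights on $\mathcal G_j$ with rate $\beta_j$. In episode $n$, give $g$ the gain $\sum_{t\in\mathcal E_n}\langle u_t-p_t,g(s_t,\cdot)\rangle$, which lies in $[-c_jG_n,c_jG_n]$. Let $\hat f_n$ be the sum over $j$ of the weighted averages of $\mathcal G_j$ at the start of the episode. The standard exponential-weights bound, via Hoeffding's lemma, gives
$$\mathrm{III}\le\sum_{j=1}^J\Big[\frac{2\log\mathcal N_j}{\beta_j}+\frac{\beta_jc_j^2}2\sum_nG_n^2\Big]+2^{-J}\sum_nG_n.$$
Levels with $\mathcal N_j=1$ have zero regret and can be omitted. For the others, put
$$W_j=2c_j\sqrt{\log\mathcal N_j},\qquad W=\sum_jW_j,\qquad\beta_j=\frac{\beta W_j}{Wc_j^2}.$$
This gives (3) with radius $W$ and error $2^{-J}$. Theorem 3 now proves the first claim.

*Lipschitz rewards.* Bounded $1$-Lipschitz functions on $[0,1]^d$ satisfy $\log\mathcal N_j=O_d(2^{jd})$ (Kolmogorov and Tikhomirov, 1959). For $d\ge3$, choosing $2^J\asymp N^{1/d}$ gives the upper bound.

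For the lower bound, let $r=N^{-1/d}$, and choose $N$ grid points $x_n\in[0,1]^d$ at mutual distance at least $r$. Episode $n$ has context $x_n$. With independent uniform signs $\sigma_n$, use the noiseless rewards
$$f^*(s,1)=-f^*(s,2)=\sum_n\sigma_n\max\{r/2-\|s-x_n\|_\infty,0\}.$$
These functions are $1$-Lipschitz. The agent earns zero in expectation. By (4), the best action earns at least $\frac12Br\sqrt{N/3}$ in expectation. The term $\sqrt T$ follows from the proof of Lemma 1 with $k=1$ and constant reward functions. ∎

## References

- Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*.
- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. (2017). Corralling a band of bandit algorithms. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
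- Cesa-Bianchi, N., Gentile, C., Mansour, Y., and Minora, A. (2016). Delay and cooperation in nonstochastic bandits. *COLT*.
- Cutkosky, A. (2019). Combining online learning guarantees. *COLT*.
- Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., and Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*.
- Flaspohler, G., Orabona, F., Cohen, J., Mouatadid, S., Oprescu, M., Orenstein, P., and Mackey, L. (2021). Online learning with optimism and delay. *ICML*.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Han, Y., et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Kolmogorov, A., and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*.
- Levy, O., Erez, L., Cohen, A., and Mansour, Y. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. *NeurIPS*.
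- Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Qiao, M., and Wu, K. (2026). Adversarially batched online learning. arXiv:2611.17500.
- Rakhlin, A., and Sridharan, K. (2013). Online learning with predictable sequences. *COLT*.
- Zhang, X., Shao, N., Si, Z., Xu, J., Wang, W., Su, H., and Wen, J.-R. (2023). Reward imputation with sketching for contextual batched bandits. *NeurIPS*. arXiv:2210.06719.
- Zimmert, J., and Seldin, Y. (2020). An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*.
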